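# A Short Proof that PDF Symmetrization Approaches the Cramér-Rao Bound in Weak Lensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosmic shear and its two-point correlation can be measured by restoring the symmetry of the probability distribution function (PDF) of a shear estimator. Zhang, Zhang & Luo (2017) showed that this method is unbiased, and that its uncertainty approaches the Cramér-Rao bound as the bins shrink. We give a shorter proof. The $\chi^2$ of the method and the Fisher information are both maxima of a squared signal-to-noise ratio, the first over odd step functions and the second over all functions. They agree in the limit because the best function is odd. This one argument covers constant shear and shear-shear correlation. The second-order symmetry of the estimators, originally obtained by expanding multipole moments up to sixth order, follows from a single reflection.

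## 1. Introduction

The shear that foreground matter imprints on a distant galaxy is much smaller than the galaxy's own ellipticity. It can only be measured from large samples, and the precision depends on how the galaxies are combined. Bernstein & Jarvis (2002) derived the optimal weights, which require the PDF of the intrinsic shapes.

Zhang, Zhang & Luo (2017; ZZL17 hereafter) found a method that does not need this PDF. They subtract a trial signal from the estimators of Zhang, Luo & Foucaud (2015), and minimize a $\chi^2$ that measures the asymmetry of the resulting histogram. Their main result on this method (PDF-SYM hereafter) has three parts:

- **(a)** Once the true shear is subtracted, the estimators have symmetric PDFs to second order in shear and convergence.
- **(b)** For constant shear, the minimum of $\chi^2$ is unbiased, and its uncertainty tends to the Cramér-Rao bound (C-R bound hereafter) for small bins.
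- **(c)** The same holds for the shear-shear correlation, up to terms of fourth order in shear.

Bias and uncertainty refer there to the position and width of the minimum when the bin counts are replaced by their expectations.

ZZL17 obtain (a) from six long identities among multipole moments. For (b), and again for (c), they expand the bin counts, pass from a sum to an integral, and compare it with a separately computed Fisher information. The later accounts known to us quote these calculations or repeat parts of them (Li & Zhang 2021; Liu et al. 2024).

We replace the moment expansions by the fact that two vectors of equal length are mirror images. We replace the calculations for (b) and (c) by the observation that $\chi^2$ already contains a maximization over weights, the same one that defines the C-R bound.

Several ingredients are known. Fisher information is defined as a maximum by Huber (1981), and Lin, Li & Liu (2026) develop the corresponding Cauchy-Schwarz picture for shear estimators. Efficient estimation of a centre of symmetry without knowledge of the PDF goes back to Stein (1956). The closest statistical precedents are Bhattacharya (1967) on grouped data and Newey (1988), who reaches the bound with a growing family of odd functions. Treating the response as a derivative along an artificial shear is the idea of metacalibration (Huff & Mandelbaum 2017). General arguments have also been used to dispose of second-order terms in the *mean* of a shear estimator (Zhang 2011; Madhavacheril et al. 2015), whereas (a) concerns its whole PDF.

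In §2 we give the statistical argument. In §3 we prove (a) and deduce (b) and (c). §4 checks the formulae on examples, and §5 concludes. Appendix A, which is not needed for (a)–(c), shows that the width of the minimum is also the scatter of the estimate between samples.

## 2. The Symmetrization Method

### 2.1. The Cramér-Rao Bound as a Maximum

Consider $N_T$ data points, each a vector $x=(x_1,\dots,x_n)$, with $n=1$ for single galaxies and $n=2$ for pairs. The components are

$$x_l=A_l+\delta_lB_l, \tag{1}$$

where $\delta_l$ is the true shear minus the trial shear. We assume:

1. The joint PDF $P_S(A,B)$ is even in each $A_l$.
2. The residual $\delta$, constant or random, is independent of $(A,B)$. It is small, with $\langle|\delta|^{n+2}\rangle\le\epsilon^{n+2}$.
3. $P_S$ has $n+2$ continuous derivatives in $A$, and $B^\alpha\partial_A^\alpha P_S$ is integrable for all multi-indices with $|\alpha|\le n+2$.

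The first two are the statistical model of ZZL17. The third spells out the smoothness implicit in their Taylor expansions. The measure $dB$ may be arbitrary, so a plain shift ($B=1$) is included. We call a function *odd* if it changes sign with each argument separately.

At fixed $\delta$, the PDF of $x$ is $P(x|\delta)=\int dB\,P_S(x-\delta B,B)$, with the product taken componentwise. Define

$$P(x)=P(x|0),\qquad Q(x)=\partial_{\delta_1}\!\cdots\partial_{\delta_n}P(x|\delta)\big|_{\delta=0},\qquad \theta=\langle\delta_1\cdots\delta_n\rangle . \tag{2}$$

By assumption 1, $P$ is even in each argument and $Q$ is odd. The signal to be nulled is $\theta$, and $Q$ is its coefficient in the expansion of $\langle P(x|\delta)\rangle$. The C-R bound for a weak signal is therefore

$$\sigma^2_{\rm CR}=\frac1{N_TI},\qquad I=\int dx\,\frac{Q^2}{P}. \tag{3}$$

We suppose $0<I\le\infty$ and read $0/0$ as $0$. Note that $Q=0$ almost everywhere on the set $P=0$, since the derivatives of $P_S$ vanish almost everywhere on its zero set.

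For a bounded function $\psi(x)$, consider the ratio of squared response to noise,

$$J(\psi)=\frac{\left(\int\psi\,Q\right)^2}{\int\psi^2P}. \tag{4}$$

The Cauchy-Schwarz inequality gives $J(\psi)\le I$. Conversely, let $\psi_L$ be $Q/P$ clipped to $[-L,L]$. It is odd and satisfies $\psi_LQ\ge\psi_L^2P$. Hence $J(\psi_L)\ge\int\psi_L^2P$, which increases to $I$ as $L\to\infty$. Thus

$$I=\sup\{J(\psi):\ \psi\ \text{bounded and odd}\}. \tag{5}$$

### 2.2. The PDF Asymmetry as a Maximum

Divide each axis at $0=u_0<u_1<\dots<u_K=\infty$ and at the negatives of these points. A bin $c$ with positive coordinates belongs to a family of $2^n$ mirror images. Let $e_c(x)$ equal ${\rm sgn}(x_1\cdots x_n)$ on this family and zero elsewhere. Families of zero probability under $P$ are omitted. The statistic of ZZL17 is

$$\chi^2=\frac12\sum_c\frac{d_c^2}{s_c},\qquad d_c=\sum_je_c(x^j),\qquad s_c=\sum_je_c(x^j)^2, \tag{6}$$

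where $j$ labels the data. In terms of bin counts, $d_c$ is $n_i-n_{-i}$ for single galaxies and $n_{i,i'}+n_{-i,-i'}-n_{-i,i'}-n_{i,-i'}$ for pairs, and $s_c$ is the sum of the same counts.

The odd step functions on these bins are the combinations $\psi=\sum_cw_ce_c$. Cauchy-Schwarz gives $(\sum w_cd_c)^2\le 2\chi^2\sum w_c^2s_c$, with equality at $w_c=d_c/s_c$. For every data set we therefore have

$$2\chi^2=\max_{\psi\ \text{odd step}}\frac{\big[\sum_j\psi(x^j)\big]^2}{\sum_j\psi(x^j)^2}. \tag{7}$$

Write $\bar\chi^2$ for the statistic formed from the expected counts. The same identity gives $2\bar\chi^2=N_T\max\langle\psi\rangle^2/\langle\psi^2\rangle$.

Parity determines the two averages. Let $\mu(\delta)$ be the mean of a bounded odd $\psi$ at fixed $\delta$. By assumption 3, it has bounded continuous derivatives up to order $n+2$. Reversing both $A_l$ and $\delta_l$ reverses $x_l$, so $\mu$ is odd. The only odd monomial of degree below $n+2$ is $\delta_1\cdots\delta_n$, and its coefficient in $\mu$ is $\int\psi Q$. Likewise, the mean of $\psi^2$ is even in each $\delta_l$ and has no linear term. Averaging over $\delta$, we get

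$$\langle\psi\rangle=\theta\int\psi\,Q+O(\epsilon^{n+2}),\qquad \langle\psi^2\rangle=\int\psi^2P+O(\epsilon^2). \tag{8}$$

For fixed bins, the odd step functions with $\int\psi^2P=1$ are uniformly bounded, so the remainders are uniform over them. Since $|\theta|\le\epsilon^n$, taking the maximum yields

$$\sqrt{2\bar\chi^2/N_T}=|\theta|\sqrt{I_\Delta}+O(\epsilon^{n+2}),\qquad I_\Delta=\max_{\psi\ \text{odd step}}J(\psi). \tag{9}$$

Now refine the bins, so that the largest finite width $\Delta$ tends to zero and $u_{K-1}\to\infty$. Step functions then approximate any bounded function in mean square with respect to the finite measure $(P+|Q|)\,dx$. This holds for continuous functions of compact support by uniform continuity, and those functions are dense. The measure is even, so taking odd parts shows that odd step functions approximate any bounded odd function. Both integrals in eq. (4) converge along such an approximation, and eq. (5) gives

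$$I_\Delta\le I,\qquad I_\Delta\to I. \tag{10}$$

We have shown that *$\bar\chi^2=\theta^2/(2\sigma^2)$ up to the remainder in eq. (9), and that $\sigma^2=1/(N_TI_\Delta)$ tends to the C-R bound as the bins are refined*. From here on the bins are fine enough that $I_\Delta>0$.

## 3. Application to Shear Measurement

### 3.1. Symmetry of the Shear Estimator

As in the derivation of ZZL17, we consider noise-free images whose point spread function has been converted to an isotropic Gaussian of radius $\beta$. A source $f_I$ of finite flux is lensed into $f_L=f_I\circ\mathbf M$, where

$$\mathbf M=(1-\kappa)\begin{pmatrix}1-g_1&-g_2\\-g_2&1+g_1\end{pmatrix},\qquad g^2=g_1^2+g_2^2<1,\quad\kappa\ne1. \tag{11}$$

The sources are statistically isotropic and parity symmetric. This means that $f_I\circ\mathbf R$ has the same distribution as $f_I$ for every reflection $\mathbf R$.

The estimators $G_1,G_2,N,U$ are the integrals of $e^{-\beta^2k^2}|\tilde f_L(\vec k)|^2$ against, respectively,

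$$-\tfrac12(k_1^2-k_2^2),\qquad -k_1k_2,\qquad k^2-\tfrac{\beta^2}2k^4,\qquad -\tfrac{\beta^2}2(k_1^4-6k_1^2k_2^2+k_2^4). \tag{12}$$

PDF-SYM uses $\hat G_1=G_1-\hat g_1(N+U)$ and $\hat G_2=G_2-\hat g_2(N-U)$, where $\hat g_{1,2}$ are trial shears. Rotating the axes by $45^\circ$ turns $(G_1,g_1,N,U)$ into $(G_2,g_2,N,-U)$, so it suffices to treat $\hat G_1$.

Let $\mathbf D_t={\rm diag}(e^t,e^{-t})$, and let $\mathbf S$ exchange the two coordinates. The squared lengths of the columns of $\mathbf M$ are proportional to $1+g^2\mp2g_1$. The columns of $\mathbf M\mathbf D_a$ therefore have equal length when

$$a=\tfrac12\,{\rm artanh}\,\frac{2g_1}{1+g^2}=g_1+O(g^3). \tag{13}$$

Two vectors of equal length are exchanged by a reflection $\mathbf R$, so $\mathbf M\mathbf D_a\mathbf S=\mathbf R\mathbf M\mathbf D_a$. The stretched image $F=f_L\circ\mathbf D_a$ thus satisfies $F\circ\mathbf S=(f_I\circ\mathbf R)\circ\mathbf M\mathbf D_a$. It follows that $F$ and $F\circ\mathbf S$ have exactly the same distribution.

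Put $q=k_1^2-k_2^2$ and $h=-\frac12qe^{-\beta^2k^2}$. The value of $G_1$ on the image $F\circ\mathbf D_{-t}$ is

$$\Gamma(t)=\int d^2\vec k\;h(\mathbf D_{-t}\vec k)\,|\tilde F(\vec k)|^2. \tag{14}$$

Differentiating in $t$ replaces $h$ by

$$-(k_1\partial_1-k_2\partial_2)h=(k^2-\beta^2q^2)\,e^{-\beta^2k^2}, \tag{15}$$

which is the kernel of $N+U$. Since $f_L=F\circ\mathbf D_{-a}$, the observed values are $G_1=\Gamma(a)$ and $N+U=\Gamma'(a)$. Taylor's theorem and eq. (13) give

$$\hat G_1=\Big[\Gamma(0)+\big(\tfrac12g_1^2-g_1\hat g_1\big)\Gamma''(0)\Big]+(g_1-\hat g_1)\,\Gamma'(0)+O\big((g+|\hat g_1|)^3\big). \tag{16}$$

The constant in the remainder depends only on $\beta$ and the lensed flux, which bounds $|\tilde F|$.

Finally, $h\circ\mathbf S=-h$ and $\mathbf D_{-t}\mathbf S=\mathbf S\mathbf D_t$, so replacing $F$ by $F\circ\mathbf S$ turns $\Gamma(t)$ into $-\Gamma(-t)$. This reverses the bracket in eq. (16), fixes $\Gamma'(0)$, and preserves the distribution.

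Setting $\hat g_1=g_1$, we conclude that *$G_1-g_1(N+U)$ and $G_2-g_2(N-U)$ each equal a symmetrically distributed variable plus a remainder of third order in shear*. This is (a), and it required no expansion in $\kappa$.

### 3.2. Constant Shear

Eq. (16) has the form of eq. (1), with an odd intrinsic term and an even response. ZZL17 adopt this form as their statistical model. They set $B=N+U$ and $A=G_1-g_1B$, and take $(A,B)$ to have a fixed PDF that is even in $A$. Parts (b) and (c) are statements about that model.

Apply §2 with $n=1$, $x=\hat G_1$, $\theta=\delta=g_1-\hat g_1$ and $\epsilon=|\theta|$. Eqs. (9) and (3) become

$$\bar\chi^2=\frac{(\hat g_1-g_1)^2}{2\sigma^2}\Big[1+O\big((\hat g_1-g_1)^2\big)\Big],\qquad I=\int dA\,\frac{\big[\int dB\,B\,\partial_AP_S\big]^2}{\int dB\,P_S}. \tag{17}$$

This $I$ is the information in Appendix B of ZZL17. Hence *$\bar\chi^2$ has an isolated zero at the true shear, and the width of this minimum tends to the C-R bound as the bins are refined*. This is (b).

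### 3.3. Shear-Shear Correlation

For a pair of galaxies, take $n=2$, $x=(\hat G_1,\hat G_1')$ and $\delta=(g_1-\hat g_1,\,g_1'-\hat g_1')$. The true shears have zero mean and correlation $\xi=\langle g_1g_1'\rangle$. The trial shears are drawn independently of them, with $\langle\hat g_1\hat g_1'\rangle=\hat\xi$. The cross terms in $\langle\delta_1\delta_2\rangle$ vanish, so $\theta=\xi+\hat\xi$. Eqs. (9) and (3) become

$$\sqrt{2\bar\chi^2/N_T}=|\xi+\hat\xi|\sqrt{I_\Delta}+O(\epsilon^4),\qquad I=\int dA\,dA'\,\frac{\big[\int dB\,dB'\,BB'\,\partial_A\partial_{A'}P_S\big]^2}{\int dB\,dB'\,P_S}. \tag{18}$$

This $I$ is the information in Appendix C of ZZL17.

Let the search include $\hat\xi=-\xi$, and let $\epsilon$ bound the residuals throughout the search. The square root in eq. (18) is $O(\epsilon^4)$ at $\hat\xi=-\xi$, and it is no larger at a minimum. Hence *at any minimum of $\bar\chi^2$ we have $-\hat\xi=\xi+O(\epsilon^4)$, and the width of the minimum tends to the C-R bound as the bins are refined*. This is (c).

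The trial shears need not be Gaussian or have zero mean. The proof therefore also covers the constant trial shears $\hat g_1=\pm\hat g_1'=|\hat\xi|^{1/2}$ used by Liu et al. (2024).

## 4. Examples

### 4.1. Two Bins

For a plain shift with two bins, the only odd step function is ${\rm sgn}\,x$, up to scale. Since $Q=-P'$, we find $N_T\sigma^2=1/[4P(0)^2]$. This is $\pi/2\approx1.57$ for a unit Gaussian and $\pi^2/16\approx0.62$ for $P=(2/\pi)(1+x^2)^{-2}$. The simulated values in Table 2 of ZZL17 are $1.6$ and $0.61$.

Their third example, the cube of a unit Gaussian variable, has an unbounded PDF and admits no Taylor expansion. Eq. (7) still applies, and gives $2\bar\chi^2\ge N_T\langle{\rm sgn}\,x\rangle^2\simeq(2/\pi)N_T|\theta|^{2/3}$. The minimum is a cusp, consistent with the very small errors they report.

### 4.2. The Second-Order Terms

Take $\kappa=g_2=0$, so that $\mathbf M\mathbf D_a$ is $\sqrt{1-g_1^2}$ times the identity. Write each quantity as an integral against $e^{-\beta^2k^2}|\tilde f_I|^2$. To the order needed, $-2\Gamma(0)$ has kernel $q+\beta^2g_1^2qk^2$, and $-2\Gamma''(0)$ has kernel $4q-12\beta^2qk^2+4\beta^4q^3$. By eq. (16), the kernel of $-2\hat G_1$ at $\hat g_1=g_1$ is

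$$(1-2g_1^2)\,q+7\beta^2g_1^2\,qk^2-2\beta^4g_1^2\,q^3. \tag{19}$$

This agrees term by term with Appendix A of ZZL17.

## 5. Summary and Discussions

The estimator is symmetric to second order because one stretch along the axes gives the lensed ensemble an exact mirror symmetry, and $N+U$ is the derivative of $G_1$ along that stretch. The method is efficient because its $\chi^2$ tries every odd weight that the bins allow, and the optimal weight is odd. Eq. (7) also explains why the PDF need not be known: the data select the weights.

Nothing in §2 requires $n\le2$. For triplets with independent, zero-mean true and trial shears, $\theta=\langle g_1g_1'g_1''\rangle-\langle\hat g_1\hat g_1'\hat g_1''\rangle$. Within the same model, the result thus extends to the three-point function.

The scope of the result is that of ZZL17. The bound is the weak-signal bound for the PDF of $G_1$ or of pairs of $G_1$, and other image properties can carry more information (Lin et al. 2026). Parts (b) and (c) hold for any data that obey the assumptions of §2.1, noisy or not. Intrinsic alignments can violate those assumptions, as can the coupling between source and noise in very faint images (Li & Zhang 2021).

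## Appendix A. Scatter of the Estimate between Samples

Here we treat the random $\chi^2$ of eq. (6) itself. Fix the bins and let $N_T\to\infty$. Suppose $\chi^2$ is minimized over a preassigned list of trial values, whose length grows at most as a power of $N_T$. For each trial value, the data points are independent and identically distributed, and obey §2.1 with a common $\epsilon$. The $(A^j,B^j)$ are the same throughout the list. Trial shears may be reused or redrawn.

Label the trial values by $t=\sqrt{N_T}\,\theta$. We require that they become dense in every bounded interval, and that $\sqrt{N_T}\,\epsilon^{n+2}\to0$, so that the remainder in eq. (8) is below the noise. An example is $\epsilon\propto N_T^{-1/5}$, with $N_T$ equally spaced values of $\theta$ covering a range of order $\epsilon^n$ around zero. For constant shear, $\epsilon$ limits only the search window.

We show that *the minimizer $t_*$ converges in distribution to a Gaussian of mean zero and variance $1/I_\Delta$*.

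Let $p_c=\int e_c^2P$, and let $\Psi$ be the vector with components $e_c/\sqrt{p_c}$. Put

$$v=\int\Psi\,Q,\qquad Z=N_T^{-1/2}\sum_j\Psi(A^j),\qquad W(t)=N_T^{-1/2}\sum_j\Psi(x^j). \tag{A1}$$

The components of $\Psi$ have zero mean under $P$ and form an orthonormal basis of the odd step functions. Hence $|v|^2=I_\Delta$, and $Z$ tends to a standard Gaussian vector by the central limit theorem.

The vectors $\Psi(x)$ and $\Psi(A)$ differ only if $|A_l-u|\le|\delta_lB_l|$ for some $l$ and some bin edge $u$. A smooth integrable function on the line is bounded by half the integral of the modulus of its derivative. Each such event therefore has probability at most

$$\langle|\delta_l|\rangle\int dA\,dB\,|B_l\,\partial_{A_l}P_S|=O(\epsilon). \tag{A2}$$

The differences $\Psi(x^j)-\Psi(A^j)$ are thus independent and bounded, with variance $O(\epsilon)$. By eq. (8), their mean is $\theta v+O(\epsilon^{n+2})$.

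Bernstein's inequality (e.g., Boucheron, Lugosi & Massart 2013) states that independent centred variables $Y_j$, with $|Y_j|\le b$ and total variance $V$, satisfy

$$\Pr\Big(\Big|\sum_jY_j\Big|>y\Big)\le2\exp\Big[-\frac{y^2}{2V+2by/3}\Big]. \tag{A3}$$

Apply it to each component of the centred differences, with $y=\eta\sqrt{N_T}$ and $\eta>0$ fixed. Since $\epsilon$ falls as a power of $N_T$, the bound decreases faster than any power, and its sum over the list tends to zero. So $W(t)-Z-tv\to0$ in probability, uniformly over the list. The same inequality and eq. (8) give $s_c/N_T\to p_c$ uniformly. Therefore

$$\sqrt{2\chi^2}=[1+o(1)]\,|Z+tv|+o(1), \tag{A4}$$

where each $o(1)$ tends to zero in probability, uniformly in $t$.

Let $t_0=-v\cdot Z/I_\Delta$, so that

$$|Z+tv|^2=|Z+t_0v|^2+I_\Delta(t-t_0)^2. \tag{A5}$$

Compare $t_*$ with the listed value nearest to $t_0$. As $Z$ is bounded in probability, eq. (A4) gives $|Z+t_*v|\le|Z+t_0v|+o(1)$, and eq. (A5) then gives $t_*-t_0\to0$ in probability. Finally, $t_0$ is asymptotically Gaussian with mean zero and variance $|v|^2/I_\Delta^2=1/I_\Delta$, which proves the claim.
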